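\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Learning monotone Boolean functions with sublinear competitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A monotone Boolean function on $n$ variables cannot be identified with fewer oracle questions than it has minimal upper and maximal lower sets. The deterministic algorithms known so far are only guaranteed to stay within a factor of order $n$ of this number. We give a deterministic algorithm for which the factor is $O(n^{4/5}\log^7 n)$.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
A designer who is handed $n$ requirements for a product will usually find that they cannot all be met. She then wants to know which selections of requirements are in conflict. Every selection can be tested, with a solver or with a prototype, but tests are expensive. What helps her is that a conflict never disappears when requirements are added. So the outcome of the test is a monotone Boolean function of the selection, and the task is to reconstruct this function from few questions to an oracle. The same task arises when frequent item sets are mined from a database \cite{GKM}.

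The worst case of this problem was settled by Hansel \cite{Hansel}, and the average case was studied by Torvik and Triantaphyllou \cite{TT}. Neither measure forces an algorithm to finish early on a simple function. Kurz \cite{Kurz} therefore compared the number of questions, function by function, with the number that is needed to verify the function. He showed that the best ratio achievable by a deterministic algorithm lies between $(1-o(1))\log_2 n$ and $n$. Here we lower the upper bound to $O(n^{4/5}\log^7 n)$. To our knowledge this is the first deterministic bound of order $o(n)$.

\section{Preliminaries}

\noindent
Let $N=\{1,\dots,n\}$ and let $f:2^N\to\{0,1\}$ be monotone. A set $x\subseteq N$ is \emph{positive} if $f(x)=1$ and \emph{negative} otherwise. We write $x+k$ for $x\cup\{k\}$ and $x-k$ for $x\setminus\{k\}$. A set is \emph{known} if its value follows by monotonicity from the answers received so far. Let $\mathcal L$ consist of the maximal negative sets (maximal lower sets) and $\mathcal U$ of the minimal positive sets (minimal upper sets), and put $m(f)=|\mathcal L|+|\mathcal U|$. Every algorithm that reconstructs $f$ has to ask all of these sets. A deterministic algorithm is \emph{$c$-competitive} if it asks at most $c\cdot m(f)$ questions for every monotone $f$. The optimal competitivity $c_n^\star$ is the infimum of all such $c$.

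The bound $c_n^\star\le n$ for $n\ge2$ in \cite{Kurz} comes from Gainanov's \textsc{Find-Border} algorithm \cite{Gainanov}, which spends up to about $n$ questions to turn an unknown set into a new member of $\mathcal L\cup\mathcal U$. The algorithms of Bshouty et al.\ \cite{BCGKT} and Gunopulos et al.\ \cite{GKM} lose a factor of the same order; see also the survey \cite{Bshouty}. We will prove the following.

\begin{theorem}\label{thm}
$c_n^\star=O\!\left(n^{4/5}\log^7 n\right)$.
\end{theorem}

The proof is self-contained, but it borrows several ideas. Predicting by majority vote is the halving algorithm \cite{Littlestone}, which Heged\H{u}s \cite{Hegedus} combined with membership questions. Our weights are updated in the manner of Winnow \cite{Littlestone} and of online set cover \cite{AAABN}, and our experts follow the multiplicative weights method \cite{LW}. The averaging step in Lemma~\ref{lem_count} is that of Fredman and Khachiyan \cite{FK}. The decomposition in Lemma~\ref{lem_regret} is a variant of heavy paths \cite{ST}.

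Throughout, $n$ is sufficiently large, all implied constants are absolute, and
\[
 \ell=\log_2 n,\qquad \delta=1/\ln n,\qquad R=n^{1/5},\qquad \varepsilon=R^{-4}=R/n .
\]
We fix an integer $m\ge1$ and let $\mathcal C$ be the class of monotone functions with $m(f)\le m$. It suffices to reconstruct every $f\in\mathcal C$ with $O(R^4\ell^7m)$ questions. Indeed, we can then try $m=1,2,4,\dots$ in turn, cut off each run when it exceeds its bound or contradicts $f\in\mathcal C$, and stop as soon as all sets are known. From now on $f\in\mathcal C$.

\section{Guessing function values}

\noindent
We start with two auxiliary lemmas, which allow us to replace most questions by predictions.

\begin{lemma}\label{lem_count}
$\log_2|\mathcal C|=O(m\ell^2)$.
\end{lemma}
\begin{proof}
We encode $f$ by a list of members of $\mathcal L\cup\mathcal U$. Say that $L\in\mathcal L$ \emph{decides} its subsets and $U\in\mathcal U$ its supersets. First we list at most $m/n$ members which decide every set that has at least $n^2$ deciding members. Such sets exist only if $m\ge n^2$. In that case each greedy choice decides a fraction $n^2/m$ of those that remain, and after $\lfloor m/n\rfloor$ choices at most $2^ne^{1-n}<1$ are left. This part takes $O(m)$ bits.

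Let $X$ be the family of sets not decided by the current list. If $X\ne\emptyset$, let $[x,y]\subseteq X$ be the first interval, in some fixed order, for which $|y\setminus x|$ is maximal. The decoder knows this interval. A member that decides a set of $[x,y]$ is unlisted and decides $x$ or $y$, so there are fewer than $2n^2$ of them. One of them decides at least a fraction $1/(2n^2)$ of the interval. By symmetry let it be $L\in\mathcal L$. Then $x\subseteq L$ and $|y\setminus L|\le\log_2(2n^2)$. Since $[x,L]\subseteq X$, maximality gives $|L|\le|y|$. So $L$ differs from $y$ in $O(\ell)$ elements, and we can append it to the list using $O(\ell^2)$ bits. After at most $m$ steps $X$ is empty and $f$ is determined.
\end{proof}

Fix an integer $M\ge m$ with $|\mathcal C|\le 2^M$ and $M=O(m\ell^2)$. We maintain a subclass of $\mathcal C$, initially $\mathcal C$ itself, and let $h$ be its pointwise majority vote. A question $x$ with $f(x)\ne h(x)$ is a \emph{mistake}. After a mistake, and only then, we delete the functions that disagree with the answer. So there are at most $M$ mistakes.

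To \emph{guess $x$ with stake $\omega\ge0$} means the following. With probability $\min(1,\omega)$ we ask $x$ and return the answer, and otherwise we return $h(x)$. The guess is \emph{wrong} if the returned value is not $f(x)$.

\begin{lemma}\label{lem_guess}
Consider a terminating algorithm that uses randomness only in its guesses. Its random choices can be fixed in advance such that the following holds for every $f\in\mathcal C$.
\begin{enumerate}
\item[(a)] The wrong guesses have total stake $O(M)$.
\item[(b)] The guesses ask at most $2\Omega+O(M)$ questions, where $\Omega$ is the total stake of those guesses for which $h(x)=f(x)$ when they are made.
\end{enumerate}
\end{lemma}
\begin{proof}
Take independent uniform numbers $\xi_i\in[0,1]$. Let the $i$th guess ask its question if $\xi_i<a_i:=\min(1,\omega_i)$, and let $Z_i$ be the indicator of this event. Given the past, both $e^{a_i/2-Z_i}$ and $e^{Z_i-2a_i}$ have expectation at most $1$. Fix $f$. Let $\sum'$ run over the guesses with $h(x)\ne f(x)$ and $\sum''$ over the others. By Markov's inequality, each of $\sum'(a_i/2-Z_i)$ and $\sum''(Z_i-2a_i)$ exceeds $M+1$ with probability at most $e^{-M-1}$. As $2\cdot2^Me^{-M-1}<1$, some sequence $(\xi_i)$ avoids this for all $f\in\mathcal C$. Now $\sum'Z_i\le M$, because these questions are mistakes. This gives (b) and $\sum'a_i\le4M+2$. A wrong guess occurs in $\sum'$ and has $\omega_i=a_i$, which gives (a).
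\end{proof}

We will always assume that the random choices are fixed in this way, so that our algorithm is deterministic.

\section{The algorithm}

\noindent
For $0\le k\le n$ and $a\subseteq\{k+1,\dots,n\}$, the \emph{block} of \emph{level} $k$ with base $a$ is $B=\{a\cup x\mid x\subseteq\{1,\dots,k\}\}$. If $k\ge1$, it splits into two blocks, its \emph{halves} $B^0=\{x\in B\mid k\notin x\}$ and $B^1=B\setminus B^0$. For $y\supseteq a$ we put $y_B=a\cup(y\cap\{1,\dots,k\})$. Whenever we write $y_B$, the condition $y\supseteq a$ is understood. Note that $z\in B$ and $z\subseteq y$ imply $z\subseteq y_B$.

The algorithm visits the block $2^N$. To visit a block of positive level means to visit its two halves, in an order that is chosen on entering the block. When a block is left, all of its sets are known.

We describe the \emph{negative side} of the algorithm. A \emph{positive side} runs along with it. It is obtained by complementing all sets and exchanging the values $0$ and $1$, and thus also $B^0$ with $B^1$ and $\mathcal L$ with $\mathcal U$. The two sides share the answers, the vote $h$, and the order of the halves, and nothing else.

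The idea is as follows. At an unknown set we verify a superset that looks maximal, a \emph{candidate}. If it is not maximal, it has a negative extension later in the visit. Experts bet on such extensions. Suppose that they bet a total mass $b$ on the extensions of a candidate. If $b$ is small, a correct expert is rewarded strongly, which cannot happen often. If $b$ is large, the candidate cashes a credit of about $\varepsilon e^{b}$. Credits are paid for by the experts of the other side, and we order the halves such that these payments always suffice. In this way a typical candidate uses up about $e^{-b}+\varepsilon e^b\ge\sqrt\varepsilon$ of a budget which, up to logarithmic factors, is $R^2m$.

\subsection*{Data}
Every set $y$ has a \emph{weight} $\pi(y)$ and a \emph{credit} $\phi(y)$, both initially $0$. We put $\pi^\uparrow(p)=\sum_{y\supseteq p}\pi(y)$. On being entered, a block $B$ receives a finite list of \emph{experts}, which is empty for $B=2^N$. An expert $(p,\mathcal Y,q)$ has a \emph{position} $p\in B$, a family $\mathcal Y$ of sets and a \emph{mass} $q>0$, and it is awake or asleep. It \emph{covers} the subsets of the members of $\mathcal Y$. By $q_B(p)$ we denote the total mass that $B$ receives at position $p$.

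\subsection*{Blocks of level $0$}
Let the block be $\{z\}$. Its experts are discarded. If $z$ is known, there is nothing to do. Otherwise we ask $z$. If $z$ is positive, the positive side takes over. If $z$ is negative, we repeat the following \emph{attempt} until it succeeds.

Start with $x=z$ and go through the $k\notin z$ in increasing order. Let $B$ be the block of level $k$ containing $z$. Replace $x$ by $x+k$ if $x+k$ is not known to be positive and one of the following conditions, tested in this order, holds:
\begin{enumerate}
\item[(i)] $\pi^\uparrow(x+k)\ge1$;
\item[(ii)] $q_B(x+k)\ge1/R$;
\item[(iii)] a guess of $x+k$ with stake $1/n$ returns $0$.
\end{enumerate}
Ask the final $x$. If it is positive, the attempt \emph{fails}. We then find the first positive set $p$ of the constructed chain by binary search and put $\pi(y)=0$ for all $y\supseteq p$. We say that the failure is of type (i), (ii) or (iii), according to the condition which admitted $p$. Each failure makes a new set known, so some attempt succeeds.

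The final set $w$ of the successful attempt is a \emph{candidate} with \emph{origin} $z$. We add $n^{-|y\setminus w|}$ to $\pi(y)$ for all $y\supseteq w$, which is less than $3$ in total, and store the resulting weights as $\pi_w$. The credits of the sets $w_B$ with $z\in B$ are \emph{cashed}, i.e., set to $0$.

Let $k\notin w$, and let $B\ni z$ have level $k$. The set $p_k=w_B+k$ is the \emph{probe} of $w$ in $B$. It is the set that the successful attempt rejected at level $k$. The level $k$ is \emph{live} if $w+k$ is not known to be positive at the moment when $w$ is found. For live $k$ let $\rho_k$ be the total mass of those experts received by $B$ that have position $p_k$ and cover $w+k$. For all other $k$ let $\rho_k=0$. We put
\[
 P_k=P_k(w)=\prod_{j>k}(1-\rho_j)\qquad(0\le k\le n).
\]

A candidate is \emph{pending} until it is dropped or refuted. Whenever a block of level $k\ge0$ containing its origin is left, a pending candidate undergoes, in increasing order, those \emph{checks} $i=1,2,\dots$ with $2^i\le R^2P_k$ that it has not undergone before. Check $i$ guesses $w+j$ for every $j\notin w$ with stake $2^i/n$. If more than $iR$ of these guesses return $0$, then $w$ is \emph{dropped} and gets no further checks.

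\subsection*{Blocks of level $k\ge1$}
A block $B$ is treated as follows.

\smallskip\noindent
(1) \emph{Loads.} On entering $B$, put $\Gamma(p)=\{g\mid g_B=p-k,\ g+k\text{ is not known to be positive}\}$ for $p\in B^1$. For an awake expert with position $p\in B^1$ and mass $q$ let
\[
 \chi=\varepsilon+\sum\phi(g),
\]
where the sum runs over the $g\in\Gamma(p)$ for which the expert covers $g+k$. Its \emph{load} is $q\min(\chi,\delta)$. We guess every $p\in B^1$ that carries an awake expert. If $h(p)=0$, the stake is $\varepsilon$ times the awake mass at $p$. If $h(p)=1$, the stake is the total load at $p$ plus $R^{-3}\sum_{g\in\Gamma(p)}\phi(g)$. If the guess returns $0$, the experts at $p$ fall asleep. Otherwise $p$ is \emph{open} and its awake experts are \emph{active}.

\smallskip\noindent
(2) \emph{Order.} The side whose active experts have the larger total load \emph{pays} and the other side \emph{earns}, with ties broken arbitrarily. If the negative side pays, then $B^1$ comes first, and the mass of each of its active experts is reduced by the load. If it earns, then $B^0$ comes first, and each of its active experts creates credit. With $\tilde q=(1-5\delta)\,q\min(1,\delta/\chi)$, the expert adds $\tilde q\varepsilon$ to $\phi(p-k)$ and $\tilde q\phi(g)$ to $\phi(g)$ for each $g$ in its sum. All these increments are computed from the credits on entering $B$.

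\smallskip\noindent
(3) \emph{Handing down.} Experts with position in $B^0$ go to $B^0$. If $B^0$ comes first, it also receives a copy of each expert with position $p\in B^1$, placed at $p-k$. An expert with position $p\in B^1$ goes to $B^1$ when that half is entered, unless $p$ is known to be positive by then, in which case it is discarded. Handing down does not change whether an expert is awake.

\smallskip\noindent
(4) \emph{Rewards.} If $B^0$ comes first, we do the following between the two halves for every candidate $w$ with origin in $B^0$ for which $k$ is live. The experts at $p_k$ wake up. If $w$ is pending, the masses of those that cover $w+k$ are multiplied by $1+\delta P_k(w)$. Then, for each expert $(p_k,\mathcal Y,q)$ and also for the fictitious expert $(p_k,\emptyset,1)$, we create awake experts
\[
 \bigl(p_k,\ \mathcal Y\cup\{y\},\ q\,n^{-2}\pi_w(y)\bigr)\qquad\text{for all $y\supseteq p_k$ with $\pi_w(y)>0$.}
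\]

\noindent
(5) \emph{Cancelling.} If $B^1$ comes first, we do the following between the two halves for every open $p$ that has turned out to be negative and every $g\in\Gamma(p)$. We guess $g+k$ with stake $R\phi(g)$. If the guess returns $0$, we add $n\phi(g)$ to $\pi(g+k)$ and \emph{cancel} the credit of $g$, i.e., set it to $0$.

\smallskip\noindent
(6) \emph{Refuting.} On leaving $B$, after the checks, consider each pending candidate $w$ with origin in $B$ for which $k$ is live and $p_k$ is negative. We guess $w+k$ with stake $1/R$. If the guess returns $0$, then $w$ is \emph{refuted at $B$}, and we add $\pi_w(y)$ to $\pi(y)$ for all $y\supseteq p_k$.

\smallskip
Note that the weight of a negative set never decreases.

\section{An upper bound on the optimal competitivity}

\noindent
We give all arguments for the negative side, but all totals are taken over both sides. Let $T$ be the number of candidates and $F$ the number of failures of type (ii). Let $G$ be the total mass paid in step (2), $C$ the total credit cashed, and $D$ the total credit cancelled. By the choice of the order, the loads of the active experts on the earning sides add up to at most $G$. Such an expert creates $1-5\delta$ times its load as credit, so
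\begin{equation}\label{eq_credit}
 C+D\le(1-5\delta)G.
\end{equation}
For a candidate $w$ let $r(w)$ be the number of its negative probes, and let $E(w)=\{j\notin w\mid f(w+j)=0\}$. Then $|E(w)|\le r(w)$. Let $\kappa=\kappa(w)$ be the level at which $w$ is dropped or refuted, with $\kappa=n$ if this never happens. Finally, let $\mathcal W$ consist of the candidates that are not dropped at level $0$.

\begin{lemma}\label{lem_basic}
Let $w$ be a candidate with origin $z$.
\begin{enumerate}
\item[(a)] The set $z$ is not contained in a candidate found earlier. Every set has the form $w_B$ with $z\in B$ for at most one candidate $w$. In particular, candidates are distinct, and no two have the same probe in the same block.
\item[(b)] Let $B\ni z$ have level $k\notin w$, and suppose that $k$ is live or $p_k$ is negative. Then $B^0$ comes first, $q_B(p_k)<1/R$, and $\pi^\uparrow(p_k)<1$ during the successful attempt. Hence $\pi_w^\uparrow(p_k)<4$.
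\item[(c)] $\sum_w r(w)=O(R^5M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $z$ was unknown when it was reached. If two candidates gave the same set $w_B$, each would contain the origin of the other.

(b) In both cases $p_k$ was not known to be positive when the attempt considered it, so (i) and (ii) did not hold. Had $B^1$ come first, $z+k$ would have been known when $z$ was reached. It would have been positive, since $z$ was unknown. But $p_k\supseteq z+k$.

(c) Every negative probe was rejected because of a wrong guess with stake $1/n=R^{-5}$. Apply Lemma~\ref{lem_guess}(a).
\end{proof}

By (b) we have $\rho_k<1/R$. Moreover, step (4) creates experts of total mass at most $8n^{-2}$ at a probe and leaves a total mass of at most $3/R$ there.

Put $d=R\ell$. We call a candidate \emph{good} if it is refuted, none of its guesses in step (6) is wrong, and $|E(w)|\le d$.

\begin{lemma}\label{lem_checks}
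Only $O(R^4M)$ candidates are dropped at level $0$, and their checks have total stake $O(R^4M)$. The sum of $P_\kappa(w)$ over all $w\in\mathcal W$ that are not good is $O(R^2M)$.
\end{lemma}
\begin{proof}
Let $s_i$ be the number of guesses in check $i$ that return $0$, and $e_i$ the number of wrong ones. Regard the successful attempt as check $0$, with $s_0=0$, $e_0=r(w)$ and stake $1/n$. Then $e_i\ge\bigl|s_i-|E(w)|\bigr|$ for all $i\ge0$. Let $i$ be the last check of $w$, so $2^i\le R^2$ and $i+1\le\ell$. If $w$ is dropped, then $s_i-s_{i-1}>R$, so $e_i+e_{i-1}>R$. If $w$ is not dropped and $|E(w)|>d$, then $e_i>R$. In both cases the wrong guesses of $w$ have total stake at least $2^{i-1}R/n=2^{i-1}R^{-4}$.

The checks of $w$ have total stake at most $2^{i+1}$, so the first claim follows from Lemma~\ref{lem_guess}(a). For $w\in\mathcal W$ we have $P_\kappa<2^{i+1}R^{-2}$. Indeed, if $w$ is not dropped, then check $i+1$ was not due at level $\kappa$. If it is dropped, then check $i$ was not due at level $\kappa-1$, and $P_\kappa\le2P_{\kappa-1}$. So the candidates in the two cases contribute $O(R^2M)$.

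Only $O(RM)$ candidates have a wrong guess in step (6). Any remaining candidate that is not good stays pending forever. Each $j\in E(w)$ would be live, have a negative probe, and lead to a wrong guess in step (6). Hence $E(w)=\emptyset$ and $w\in\mathcal L$. On both sides together there are at most $m$ such candidates.
\end{proof}

The next lemma says that all payments come out of the rewards.

\begin{lemma}\label{lem_mass}
$\displaystyle G+\frac FR+\delta\sum_{w\in\mathcal W}P_0(w)\le\delta\sum_{w\in\mathcal W}P_\kappa(w)+O\Bigl(M+\frac Tn\Bigr)$.
\end{lemma}
\begin{proof}
Call an expert positive if its position is positive. Positions only shrink in step (3), so a positive expert stems from a positive expert or is created in step (4). It hands its mass down to at most one positive expert: if $B^0$ comes first and $p-k$ is positive, then $p$ is known to be positive before $B^1$ is entered. Thus positive experts cannot lose more mass than is added in step (4).

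Since $\rho_kP_k=P_k-P_{k-1}$, the rewards due to a candidate add the mass $\delta\sum_{1\le k\le\kappa}\rho_kP_k=\delta(P_\kappa-P_0)$. The newly created experts have total mass at most $8T/n$.

A payment at a negative position is preceded by a wrong guess whose stake is at least the total load there. So positive experts pay $G-O(M)$. In a failure of type (ii) the first positive set $p=x+k$ carries mass at least $1/R$ in $B$. As in Lemma~\ref{lem_basic}(b), $B^0$ comes first. This mass has no positive successor, because $x$ is negative and $p$ is now known. Different failures have different sets $p$, and the claim follows.
\end{proof}

Conversely, the rewards are limited by the cancelled credit.

\begin{lemma}\label{lem_regret}
$\displaystyle\delta\sum_{w\in\mathcal W}P_\kappa(w)\le(1+3\delta)D+O(R^2\ell^5m)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_checks} it suffices to sum over the good candidates. Let $w$ be good and refuted at $B$. Then $\kappa$ is the least element of $E(w)$. Choose $L(w)\in\mathcal L$ containing $w+\kappa$. We have $L(w)_B=p_\kappa$ and $|L(w)\setminus w|\le d$, so $\pi_w(L(w))\ge n^{-d}$.

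A \emph{state} is a pair $(B,p)$ with $p\in B$ negative. Its \emph{children} are the states $(H,p_H)$ with $H$ a half of $B$. Every state has at most two parents. A good candidate refuted at $B$ \emph{marks} the state $(B^1,p_\kappa)$, whose only parent is $(B,p_\kappa)$. Different candidates mark different states. A \emph{tip} is a marked state without marked proper descendants. The tips among the descendants of a state, the state itself included, have disjoint blocks. If there are any, we call the one visited first the \emph{target} of the state. If the state is not a tip itself, we draw an arc to the child leading to the target. This child has the same target.

\smallskip\noindent
\emph{Each $L\in\mathcal L$ has few targets.} We claim that the states marked by candidates with $L(w)=L$ have only $O(d\ell)$ different targets. These targets are of the form $(B_i^1,L_{B_i})$ with disjoint blocks $B_1^1,B_2^1,\dots$, numbered in the order of their visits. Let $w_i$, with origin $z_i$, mark the $i$th target. Then $z_i\subseteq L_{B_i^0}\subseteq w_i$. The candidate $w_i$ is found no earlier than some $w$ with $L(w)=L$. Together with Lemma~\ref{lem_basic}(b) this gives $n^{-d}\le\pi_{w_i}(L)<4$. After $B_i$ is left we have $\pi(L)\ge2\pi_{w_i}(L)$ by step (6). So it suffices to show that $w_{i+2}$ is found after $B_i$ is left.

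This is clear if $B_i$ and $B_{i+2}$ are disjoint. Otherwise $B_i\subseteq B_{i+2}^0$, and hence also $B_{i+1}\subseteq B_{i+2}^0$. Then $z_{i+1}\subseteq L_{B_{i+2}^0}\subseteq w_{i+2}$, so $w_{i+1}$ is found before $w_{i+2}$ by Lemma~\ref{lem_basic}(a). For the same reason $z_{i+2}\notin B_{i+1}^0$, since otherwise $z_{i+2}\subseteq w_{i+1}$. Thus $w_{i+2}$ is found after $B_{i+1}^1$ is entered, and by then $B_i$ has been left.

\smallskip\noindent
\emph{Disjoint paths.} Fix $L$ and one of its targets. The states with this target that are marked by candidates with $L(w)=L$ lie on one directed path. We call the part of this path from the first to the last of them a \emph{route}. The total number of routes is $J=O(md\ell)$. At most $n$ routes contain a given state, because they end in different marked states on the way to its target.

Keep only the states and arcs on routes. At a state whose incoming arcs are used by $c_1\ge c_2\ge1$ routes, delete the arc used by $c_2$ routes. What remains are disjoint paths. To count how often routes are cut, let $\psi(c)=c\log_2(en/c)$ and $\psi(0)=0$. This function is increasing and subadditive on $[0,n]$, and $\psi(c_1+c_2)\le\psi(c_1)+\psi(c_2)-c_2$ for $c_1\ge c_2\ge0$. Suppose that $s$ routes start at a state and $c\le c_1+c_2+s\le n$ routes use its outgoing arc, a missing arc being counted as $0$. Then
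\[
 c_2\le\psi(c_1)+\psi(c_2)-\psi(c)+s\log_2(en).
\]
Summing over all states gives $\sum c_2\le J\log_2(en)$. So the routes are cut into $O(J\ell)$ pieces.

\smallskip\noindent
\emph{Following an expert.} On each path we follow one expert from the first to the last marked state. Its family will be a subfamily of $\mathcal L$. We start with the fictitious expert of step (4). Suppose that we arrive at a state marked by $w$. If $L(w)$ is in the family of our expert, step (4) multiplies its mass by $1+\delta P_\kappa(w)$. Otherwise we \emph{switch} to the expert created by adding $L(w)$, which loses a factor of at most $n^{d+2}$. Each piece of a route causes at most one switch.

The expert is indeed handed down along every arc. It is never discarded, since its position is negative. The only other obstacle would be an arc from $(B,p)$ to $(B^0,p-k)$, with $k\in p$, when $B^1$ comes first. But then $p-k$ is known on entering $B^0$, whereas the candidate marking the target has its origin in $B^0$ and contained in $p-k$.

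At the last marked state the mass is at most $3/R\le1$. We take logarithms and sum over all paths. For $0\le x\le\delta$ we have $\ln(1+x)\ge(1-\delta)x$ and $-\ln(1-x)\le(1+\delta)x$. Therefore
\[
 (1-\delta)\,\delta\sum_{w\text{ good}}P_\kappa(w)\le O(J\ell\cdot d\ell)+(1+\delta)\sum\chi,
\]
where the last sum runs over the payments of the followed experts. The paths have at most $nJ$ states, so the terms $\varepsilon$ contribute at most $\varepsilon nJ=RJ$.

Consider a term $\phi(g)$ of a payment at the state $(B,p)$. The set $g+k$ lies in a member of $\mathcal L$, so it is negative. The position $p$ is open and negative. The credit of $g$ does not change during the visit of $B^1$, since $k\notin g$. So step (5) either cancels this credit or makes a wrong guess with stake $R\phi(g)$. As the paths are disjoint, no such event is counted twice. Hence $\sum\chi\le RJ+D+O(M)$, and the lemma follows from $J=O(R\ell^2m)$.
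\end{proof}

It remains to show that a typical candidate has a large $P_0$ or cashes a large credit.

\begin{lemma}\label{lem_T}
$\displaystyle T=O\Bigl(R^4M+G/\delta+R^2C+R^2\sum_{w\in\mathcal W}P_0(w)\Bigr)$.
\end{lemma}
\begin{proof}
Write $\rho_k=\rho_k'+\rho_k''$, where $\rho_k'$ is the part due to active experts with $\chi\le\delta$. We first bound the sum of the $\rho_k''$ over all candidates and levels.
\begin{itemize}
\item Active experts with $\chi>\delta$ contribute at most $G/\delta$, by Lemma~\ref{lem_basic}(a).
\item Sleeping experts at negative probes contribute at most $R^{-1}\sum_w r(w)=O(R^4M)$.
\item A sleeping expert at a positive probe fell asleep at a positive position, through a wrong guess whose stake was $\varepsilon$ times the mass that fell asleep. Its mass has not changed since. It belongs to the unique line of positive successors, and this line is woken in step (4) at the first probe where it is counted. So these experts contribute $O(M/\varepsilon)=O(R^4M)$.
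\end{itemize}
Thus all but $O(R^4M+G/\delta)$ candidates have $\sum_k\rho_k''\le1$.

Fix a candidate $w$ with origin $z$. At any time before $w$ is found, let $S=\varepsilon+\sum\phi(g)$. Here the sum runs over the distinct sets $g=w_{B'}$ for which $B'\ni z$ has already been entered. Consider step (2) in the block $B\ni z$ of a live level $k$. All these $g$, among them $w_B=p_k-k$, satisfy $g_B=p_k-k$ and $g+k\subseteq w+k$. So they belong to $\Gamma(p_k)$, and an expert that covers $w+k$ covers every $g+k$. The negative side earns in $B$ by Lemma~\ref{lem_basic}(b). Hence $S$ is multiplied by at least $1+(1-5\delta)\rho_k'$.

By Lemma~\ref{lem_basic}(a) no other candidate cashes these credits, so $S$ decreases only by cancelling. If the credit of $g=w_{B'}$ is cancelled in a block of level $j$ inside $B'$, then $j\notin w$ and $p_j\subseteq g+j$. If the guess was right, then $p_j$ is negative, and $n\phi(g)$ was added to the weight of the negative set $g+j$. By Lemma~\ref{lem_basic}(b) such cancellations amount to less than $1/n$ for each negative probe, and so to at most $r(w)/n$ in total. Cancellations after wrong guesses amount to $O(M/R)$ for all candidates together. Using Lemma~\ref{lem_basic}(c), we see that all but $O(R^4M)$ candidates have $r(w)\le R/4$ and lose at most $\varepsilon/4$ by wrong guesses. These candidates lose at most $\varepsilon/2$ altogether.

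Let $w\in\mathcal W$ belong to none of the exceptions, and put $b=\sum_k\rho_k$. Since $\rho_k<1/R\le\delta$, when $w$ is found we have
\[
 S\ge\frac\varepsilon2\prod_k\bigl(1+(1-5\delta)\rho_k'\bigr)\ge\frac\varepsilon2\,e^{(1-6\delta)(b-1)}
 \qquad\text{and}\qquad P_0\ge e^{-(1+\delta)b}.
\]
Recall that $\delta\ln R=1/5$. If $b\le2\ln R$, then $P_0\ge e^{-2/5}R^{-2}$. Otherwise $S\ge\frac12e^{-17/5}R^{-2}$, so the credit $S-\varepsilon$ cashed by $w$ is at least a constant times $R^{-2}$. The candidates outside $\mathcal W$ are bounded in Lemma~\ref{lem_checks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $X=R^2\ell^5m$. We combine Lemmas~\ref{lem_mass} and~\ref{lem_regret} with \eqref{eq_credit}. As $(1+3\delta)(1-5\delta)\le1-2\delta$, we get
\[
 2\delta G+C+\frac FR+\delta\sum_{w\in\mathcal W}P_0(w)=O\Bigl(X+\frac Tn\Bigr).
\]
Lemma~\ref{lem_T} now gives $T=O\bigl(R^2\ell\,(X+T/n)\bigr)$. Since $R^2\ell=o(n)$, it follows that
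\[
 T=O(R^4\ell^6m),\qquad G=O(\ell X),\qquad F=O(RX),\qquad \sum_{w\in\mathcal W}P_\kappa(w)=O(\ell^2X),
\]
where the last bound uses Lemma~\ref{lem_regret} and $D\le G$.

Next we count the attempts. A failure of type (i) removes weight at least $1$ from positive sets. Such sets receive at most $3T$ when candidates are found, at most $4T$ in step (6), and $O(nM/R)$ through wrong guesses in step (5). In a failure of type (iii) the first positive set $p$ had $h(p)=0$ when it was guessed, and it is asked later in the same attempt. So this attempt contains a mistake. Hence there are $O(T+R^4M+F)=O(R^4\ell^6m)$ attempts. Each asks $O(\ell)$ questions outside its guesses, and its guesses have total stake at most $1$.

By Lemma~\ref{lem_guess}(b) it remains to bound the stakes of the other guesses, in step (1) only of those with $h(p)=f(p)$.
\begin{itemize}
\item The checks of $w\in\mathcal W$ have total stake at most $2R^2P_\kappa(w)$. With Lemma~\ref{lem_checks}, all checks have total stake $O(R^2\ell^2X+R^4M)$.
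\item In step (1) with $h(p)=f(p)=1$, the position is open, so the loads add up to at most $2G$. A set $g$ lies in $\Gamma(p)$ for a positive $p$ at most once per level $k$, because $g+k$ is known to be positive afterwards. Also, $\phi(g)$ never exceeds the total credit created for $g$. So the remaining parts of these stakes add up to at most $R^{-3}nG=R^2G$.
\item In step (1) with $h(p)=f(p)=0$, the stake is $\varepsilon$ times the mass that falls asleep. Awake mass arises in step (4), at most $3nT/R$ in total, and by copying active experts of the earning side in step (3), at most $G/\varepsilon$ in total. So these stakes add up to at most $3T+G$.
\item Step (5) at $p$ has total stake $R\sum_{g\in\Gamma(p)}\phi(g)$. It follows a wrong guess of $p$ with stake at least $R^{-3}\sum_{g\in\Gamma(p)}\phi(g)$. This gives $O(R^4M)$.
\item Step (6) has total stake at most $R^{-1}\sum_w r(w)=O(R^4M)$.
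\end{itemize}
All of these bounds are $O(R^4\ell^7m)$. Adding the $T$ questions at the origins, we see that every $f\in\mathcal C$ is reconstructed with $O(n^{4/5}\ell^7m)$ questions, as required.
\end{proof}

\section{Conclusion}

\noindent
The factor $n$ of \textsc{Find-Border} is not needed: a deterministic algorithm can reconstruct every monotone Boolean function with $O(n^{4/5}\log^7n)$ questions per minimal upper or maximal lower set. Randomness entered only through the guesses, and it could be removed there because the class $\mathcal C$ is small. The order in which the sets are visited needs no randomness, since it is chosen by comparing the loads of the two sides.

We have not determined the order of $c_n^\star$, and we do not claim that the exponent $4/5$ is optimal. In Lemma~\ref{lem_regret} the distance $d$ between a candidate and a maximal lower set is paid for twice, once in the number of routes and once in the cost of a switch. This is a natural place to look for an improvement. Finally, our bound is asymptotic and concerns only the number of questions. The algorithm consults the whole class $\mathcal C$, and it would be interesting to obtain a sublinear competitivity with a moderate running time.

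\end{document}
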